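# Non-monotone Adaptive Submodular Maximization with Irrevocable Decisions: Ratio 1/e in General and 3/8 for Independent States

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive submodular maximization, a policy selects up to $k$ items and observes a random state after each selection. For non-monotone objectives, Gotovos, Karbasi and Krause obtained a $1/e$ approximation with a policy that may take any item at any time. We show that this freedom is unnecessary. When the items arrive in random order and each must be accepted or discarded at once, $1/e$ remains attainable against the best unrestricted policy, for every $k$ and every non-negative adaptive submodular objective. Our main result concerns objectives with independent states. For these, and all sufficiently large $k$, we attain $3/8>1/e$ with irrevocable decisions, no advance knowledge of the $n$ items, and fewer than $3n$ marginal gain evaluations in expectation. The deterministic special case raises the best known large-$k$ ratio for the non-monotone submodular secretary problem from $1/e+3.5\cdot10^{-6}$ to $3/8$.

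## 1 Introduction

Selection problems with stochastic feedback often come with no control over when an option is available. Consider recruiting $k$ volunteers for a survey. Applicants turn up one at a time and need an immediate answer. We learn what a volunteer contributes only after accepting them, and volunteers may get in each other's way, so an addition can lower the utility.

Gotovos *et al.* [2015] studied such non-monotone problems when all items stay available. Their main theorem states that adaptive random greedy achieves a $1/e$ fraction of the optimal expected utility, if the objective is adaptive submodular and also submodular in every realization. Tang [2021] removed the second assumption. We know of no better published ratio, even for independent states.

We strengthen that theorem in two steps. In both, our policy decides irrevocably in random order, while the benchmark chooses its own order.

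- **Arbitrary priors (Theorem 1).** The ratio $1/e$ holds for every $k$, under adaptive submodularity alone.
- **Independent states (Theorem 2).** For the factorial objectives of Gotovos *et al.* [2015, Section 4.2], the ratio rises to $0.3751-O(k^{-1/3})$. The policy learns of an item only when it arrives, and uses $O(n)$ evaluations instead of $O(nk)$.

The second result is new even without stochastic states, where it improves the secretary bound of Abdi *et al.* [2026]. We do not improve the constant $1/e$ for arbitrary priors, and we do not claim that $3/8$ is optimal.

## 2 Problem Statement and Background

Let $E$ be a set of $n$ items and $O$ a finite set of states. A random realization $\Phi:E\to O$ is drawn from a prior, and the objective is $f:2^E\times O^E\to\mathbb R_{\ge0}$. A policy $\pi$ selects items one by one and sees the state of each selected item. Its observations form a partial realization $\psi$, and its expected utility is $f_{\rm avg}(\pi)$. We write $\mathrm{OPT}$ for the best expected utility of a policy that selects at most $k\ge1$ items, and fix a deterministic policy $\pi^*$ attaining it.

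An *online* policy meets the items in a uniformly random order, independent of $\Phi$. It must select or discard each item on arrival, before seeing its state. By sorting $n$ uniform random numbers, the policy can treat the arrival times as independent and uniform on $[0,1]$.

### 2.1 Submodularity and Independence

Abbreviate $f(A)=f(A,\Phi)$ and $f(e\mid A)=f(A\cup\{e\})-f(A)$. If $\psi$ has domain $A$, the expected marginal gain of $e$ is
$$\Delta(e\mid\psi)=\mathbb E[f(e\mid A)\mid\Phi\sim\psi].$$
We write $\Delta(e\mid A)$ when $\psi$ is the restriction of $\Phi$ to $A$. The objective is *adaptive submodular* if the gain of an unselected item never increases as $\psi$ grows, and *adaptive monotone* if gains are never negative [Golovin and Krause, 2011].

We call $f$ *factorial* if

1. the states $\Phi(e)$ are independent,
2. $f(A,\phi)$ depends only on the states of the items in $A$, and
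3. $f(\cdot,\phi)$ is submodular for every $\phi$.

In this case $\Delta(e\mid A)$ is the average of $f(e\mid A)$ over $\Phi(e)$ alone. In particular, $f$ is adaptive submodular.

An online policy is *informed* if it can evaluate $\Delta$ for all items, as in Gotovos *et al.* [2015]. It is *uninformed* if it knows only $n$ and $k$, and evaluates $\Delta(e\mid\psi)$ only for the arriving item $e$ and partial realizations $\psi$ that it has observed.

## 3 Online Policies

We first design a process that may offer an item several times, and then simulate it online.

Fix $a,v\ge0$ with $T:=a+v\le1$. Give each item $e$ an independent rate-one Poisson process on $[0,\infty)$. If $\xi_e$ is its first point, the *label* $U_e=1-\exp(-\xi_e)$ is uniform on $[0,1]$. The set $\sigma_e$ of *offers* of $e$ consists of

- the Poisson points in $[0,a]$ (the *first pass*), and
- the point $a+U_e$, if $U_e\le v$ (the *second pass*).

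A *test* decides whether an item passes at time $s$. It may depend on the items selected strictly before $s$, their selection times and their states. Items already selected fail. The *offer process* goes through all offers in time order and selects an item when it passes at one of its offers.

Let $\sigma^s$ be distributed as the earlier offers of an item that has an offer at time $s$:

- For $s\le a$, it is a rate-one Poisson process on $[0,s)$.
- For $s=a+t$, put $\xi=-\ln(1-t)$. If $\xi>a$, it is empty. Otherwise it consists of $\xi$ and a rate-one Poisson process on $(\xi,a]$.

> **Algorithm 1** Online simulation
>
> **Input:** parameters $a,v$ and a test
>
> 1. **for** each item $e$ arriving at a time $s\le T$ **do**
> 2. &emsp;Draw a fresh copy of $\sigma^s$
> 3. &emsp;**if** $e$ passes at time $s$ and would have failed at every time in $\sigma^s$ **then**
> 4. &emsp;&emsp;Select $e$ and observe $\Phi(e)$

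This extends the eligibility attenuation of Abdi *et al.* [2026], which corresponds to $v=0$.

**Lemma 1.** *For every realization and every test, the selected items and their selection times have the same joint distribution in Algorithm 1 and in the offer process.*

All proofs are in Appendix A.

### 3.1 Arbitrary Priors

Add $2k-1$ dummy items of gain zero, whose arrivals the policy simulates. The informed policy $\pi^{\rm rank}$ runs Algorithm 1 with $a=1$ and $v=0$. An item passes if fewer than $k$ selections have been made and it is among the $k$ unselected items of largest gain. Ties are broken by a fixed order.

**Theorem 1.** *If $f$ is adaptive submodular, then for every $k\ge1$,*
$$f_{\rm avg}(\pi^{\rm rank})\ge \mathrm{OPT}/e.$$
*If $f$ is also adaptive monotone, the ratio is at least $1-1/e-1/(2\sqrt k)$.*

### 3.2 Independent States

Our second policy uses both passes. Set
$$\tau=0.35,\qquad v=0.569,\qquad a=\ln\frac1{1-\tau},\qquad \varepsilon=k^{-1/3}.$$
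Then $T=0.99978\ldots<1$, and the items offered in the first pass are those with label at most $\tau$. Define
$$m(t)=\frac{v^2-t^2}{2t(1-t)},\qquad c=m(\tau),\qquad
\rho(s)=\begin{cases}1,&0\le s\le a,\\ c/(1-c),&a<s\le a+\tau,\\ 1/(1-m(s-a)),&a+\tau<s\le T.\end{cases}$$
The function $\rho$ is the intended rate of spending the budget.

The uninformed policy $\pi^{\rm price}$ first discards the set $Q$ of items arriving before time $\varepsilon$. It records the largest gain $L$ among $\Delta(e\mid\varnothing)$, $e\in Q$, with $L=0$ if none is positive. It then rescales the remaining arrival times to $[0,1]$ and runs Algorithm 1 on $E\setminus Q$.

Let $A_s$ be the set selected strictly before time $s$. An unselected item $e$ passes at time $s$ if $|A_s|<k$ and
$$\Delta(e\mid A_s)>\lambda_s:=\frac{L}{k^2}\,(1+\varepsilon)^{|A_s|}\exp\Big(-\varepsilon k\int_0^s\rho\Big).$$
Prices that rise with selections and decay with time are also taken from Abdi *et al.* [2026].

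**Theoretical analysis.** We use two known facts about random sets.

**Lemma 2** ([Feige *et al.*, 2011; Buchbinder *et al.*, 2014]). *Let $h$ be a non-negative submodular set function.*

*(a) If $C$ keeps each element of a set $B$ independently with probability $t$, then $\mathbb E h(C)\ge t\,h(B)$.*

*(b) If a random set $C$ contains each element with probability at most $t$, then $\mathbb E h(B\cup C)\ge(1-t)h(B)$ for every fixed $B$.*

From now on $f$ is factorial and scaled so that $\mathrm{OPT}=1$. Call $Q$ *good* if at most $\varepsilon k$ items have $\Delta(e\mid\varnothing)>L$. We fix a good $Q$ and study the offer process on $E\setminus Q$.

Let $X$ be the set that $\pi^*$ selects under $\Phi$, with $Q$ removed. A superscript $e$ refers to the run in which $e$ is deleted and all other offers and states are unchanged. Define
$$W=\mathbb Ef(X),\qquad V(s)=\mathbb Ef(A_s),\qquad P(s)=k\,\mathbb E\lambda_s,\qquad \hat P(s)=\sum_e\mathbb E\big[\mathbf 1_{e\in X}\,\lambda^e_s\big].$$
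Selecting $e$ at time $r$ earns the *surplus* $\Delta(e\mid A_r)-\lambda_r$. Let $S(s)\ge0$ be the rate at which expected surplus accrues, and put
$$Y(s)=\mathbb Ef(\varnothing)+\int_0^s(S+\rho P).$$
All constants in $O(\cdot)$ are absolute. The next lemma shows that the prices enforce the budget and that $Y$ tracks our utility.

**Lemma 3.** *For large $k$, the process always selects fewer than $k$ items. Moreover, for all $s\le T$,*
$$Y(s)-\varepsilon\le V(s)\le Y(s)+\varepsilon^2P(s),\qquad \hat P(s)\le P(s)+O(\varepsilon)(1+P(s)),$$
*and $\int_0^TP=O(1)$.*

The first pass obeys the inequality that underlies the ratio $1/e$.

**Lemma 4.** *For $s\le a$, we have $V(s)+S(s)+P(s)\ge\exp(-s)\,W$.*

To go further, we follow a *shadow set* $R_t$, $\tau\le t\le v$, which exists only in the analysis. It starts as
$$R_\tau=A_{a+\tau}\cup\{e\in X:U_e<\tau\}.$$
An item with label $t>\tau$ has a single offer, at time $a+t$. It joins the shadow at that moment if it is selected, or belongs to $X$, or has $\Delta(e\mid R_t)<0$. Here $R_t$ is the shadow just before time $a+t$. With $x^-=\max\{-x,0\}$, let
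$$G(t)=\mathbb Ef(R_t),\qquad D(t)=G(t)-V(a+t),\qquad N(t)=\sum_e\mathbb E\big[\mathbf 1_{e\notin X}\,\Delta(e\mid R^e_t)^-\big].$$

**Lemma 5.** *The function $D$ is absolutely continuous, and for almost all $t\in(\tau,v)$,*
$$D(\tau)\le\int_a^{a+\tau}\hat P,\tag{1}$$
$$D'(t)\le\hat P(a+t)-N(t),\tag{2}$$
$$G(t)+t\,N(t)\ge t\,W,\tag{3}$$
$$G(t)+(1-t)\big(S(a+t)+\hat P(a+t)\big)\ge(1-t)\,W.\tag{4}$$

By (3), a shadow of low value forces negative gains outside $X$. By (2), these push the shadow down relative to our own utility, which in turn strengthens the progress guaranteed by (4).

Inequalities (3) and (4) are counterparts of the deletion and addition bounds of Graur *et al.* [2026] for unconstrained deterministic objectives. We combine them with the same kind of telescoping weights.

**Theorem 2.** *If $f$ is factorial, the uninformed online policy $\pi^{\rm price}$ selects at most $k$ items, makes fewer than $3n$ gain evaluations in expectation, and satisfies*
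$$f_{\rm avg}(\pi^{\rm price})\ge\big(\alpha-O(k^{-1/3})\big)\mathrm{OPT},\qquad \alpha=v-\tau+(1-c)(1-\tau)a>0.3751.$$
*In particular, its ratio is at least $3/8$ for all $k\ge k_0$, where $k_0$ is an absolute constant.*

The constant $k_0$ produced by our proof is very large, and we have not optimized it.

## 4 Examples of Non-Monotone Objectives

### 4.1 Objectives with Correlated Realizations

Influence spread minus a unit cost per seed is non-negative and adaptive submodular [Gotovos *et al.*, 2015]. Its states are correlated, because cascades overlap. Theorem 1 gives $1/e$ for this objective when the candidate seeds become available in random order.

### 4.2 Objectives with Factorial Realizations

An example is a cut function in which each selected node changes sides only with some probability, independently of the others. Theorem 2 also applies in the original model, where the restriction on $k$ can be removed.

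**Corollary 1.** *If the prior is given and the policy may choose its order, factorial objectives admit a $3/8$ approximation for every $k$, in time polynomial in $n$ and $|O|$.*

### 4.3 Deterministic Objectives

With a single state, an uninformed online policy is a secretary algorithm.

**Corollary 2.** *For $k\ge k_0$, the secretary problem with a non-negative submodular objective and cardinality constraint $k$ has a $3/8$-competitive algorithm. It makes $O(n)$ value queries in expectation, all on sets of items that have arrived.*

## 5 Related Work

For deterministic objectives, random greedy achieves $1/e$ [Buchbinder *et al.*, 2014]. Later offline algorithms reach $0.401$ [Buchbinder and Feldman, 2024] and $0.464$ [Aggarwal and Du, 2026]. These guarantees compare with the best fixed set. They do not imply ours, since adaptive policies can beat every fixed set by a factor approaching $e/(e-1)$, even with independent states [Asadpour and Nazerzadeh, 2016].

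Golovin and Krause [2011] introduced adaptive submodularity. Fujii and Kashima [2016] gave constant-factor stream and secretary policies for monotone objectives under a stronger, policy-level form of it.

Abdi *et al.* [2026] showed that the best large-$k$ ratio for the non-monotone submodular secretary problem lies between $1/e+3.5\cdot10^{-6}$ and $0.497053$. Besides attenuation and pricing, we use their comparison between a run and the same run with one item deleted.

Graur *et al.* [2026] proved that greedy in random order achieves $\sqrt2-1$ without a constraint, and report that Hajiaghayi found the same analysis independently. Their proof tracks the whole prefix of the order. Under a budget, that prefix can be much more valuable than any feasible set. The shadow set and the second pass are our means of overcoming this.

## 6 Conclusion

The $1/e$ guarantee for non-monotone adaptive submodular maximization survives irrevocable decisions in random order. With independent states and a large budget, it improves to $3/8$ in the same restricted model. The optimal online ratio for independent states remains open, even for deterministic objectives.

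## A Proofs

**Proof of Lemma 1.** For every non-negative measurable $h$,
$$\mathbb E\sum_{s\in\sigma_e}h\big(s,\sigma_e\cap[0,s)\big)=\int_0^T\mathbb E\,h(s,\sigma^s)\,ds.\tag{5}$$
On $[0,a]$ this is the Mecke formula for a Poisson process. On $(a,T]$ it follows by conditioning on the uniform label.

Fix a realization and a candidate history $H=((e_1,s_1),\dots,(e_j,s_j))$ with $s_1<\dots<s_j$. Let $F_e\subseteq[0,T]$ be the set of times at which $e$ passes when the test is evaluated against $H$. Put
$$q_e(s)=\mathbf 1_{s\in F_e}\,\mathbb P[\sigma^s\cap F_e=\varnothing].$$
By (5), $\sigma_e$ misses $F_e$ with probability $1-\int_0^Tq_e$.

The offer process produces $H$ exactly when each $s_i$ is the first point of $\sigma_{e_i}$ in $F_{e_i}$, and $\sigma_e$ misses $F_e$ for all other items $e$. Average over the other items, and then apply (5) once for each $e_i$. By independence, the density of $H$ in $(s_1,\dots,s_j)$ is
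$$\prod_{i=1}^jq_{e_i}(s_i)\prod_{e\notin\{e_1,\dots,e_j\}}\Big(1-\int_0^Tq_e\Big).$$

Algorithm 1 produces $H$ exactly when each $e_i$ arrives at $s_i$ and satisfies line 3 against $H$, while no other item satisfies it. Arrival times have density one, and an arrival of $e$ at $s$ satisfies line 3 with probability $q_e(s)$. The density is therefore the same. $\square$

**Proof of Theorem 1.** In the offer process, exactly $k$ items pass at each moment until $k$ selections have been made. Given the realization and the past, the next selection is uniform among these items. It occurs after an independent exponential time of rate $k$.

By Lemma 1, $\pi^{\rm rank}$ thus has the value of adaptive random greedy stopped after $\min\{J,k\}$ steps, where $J$ is an independent Poisson variable of mean $k$.

For adaptive submodular $f$ and $1\le i\le k$, adaptive random greedy has value at least $b_i\,\mathrm{OPT}$ after $i$ steps, where $b_i=\frac ik(1-\frac1k)^{i-1}$ [Tang, 2021, proof of Theorem 1]. Put $b_0=0$. The sequence $b_i$ is non-increasing for $i\ge k$, so
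$$\mathbb E\,b_{\min\{J,k\}}\ge\mathbb E\,b_J=\exp(-k)\sum_{i\ge1}\frac{(k-1)^{i-1}}{(i-1)!}=\frac1e.$$

In the monotone case, the ratio after $i\le k$ steps is at least $1-\exp(-i/k)$ [Gotovos *et al.*, 2015, Theorem 1]. This is at least $1-1/e-(k-i)/k$. Finally, $\mathbb E(k-J)^+=\frac12\mathbb E|J-k|\le\frac12\sqrt k$. $\square$

**Averaging over one state.** Call an event or a random set *$e$-blind* if it is determined by the offers and the states of the items other than $e$. Let $\mathcal B$ be an $e$-blind event, and let $C$ be a set that is $e$-blind and omits $e$ on $\mathcal B$. Integrating out $\Phi(e)$ gives
$$\mathbb E[\mathbf 1_{\mathcal B}\,f(e\mid C)]=\mathbb E[\mathbf 1_{\mathcal B}\,\Delta(e\mid C)].\tag{6}$$
For $e\notin Q$, the following facts justify every use of (6) below.

- The event $e\in X$ is $e$-blind, and $X$ is $e$-blind on its complement. Indeed, $\pi^*$ sees $\Phi(e)$ only after selecting $e$.
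- The run without $e$ is independent of $\sigma_e$ and agrees with the real run until $e$ is selected. Whether and when $e$ is selected, and the selections and prices up to that time, are $e$-blind.
- On the event $e\notin X$, the shadow $R^e_t$ is $e$-blind and agrees with the real shadow until $e$ joins it. Whether and when $e$ joins are then $e$-blind as well.

**Proof of Lemma 3.** Direct integration, with $w=\sqrt{1-v^2}$, gives
$$\int_\tau^v\frac{dt}{1-m(t)}=2(v-\tau)-(1+w)\ln\frac{w+1-\tau}{w+1-v}+(1-w)\ln\frac{w-1+v}{w-1+\tau}<0.2903.$$
Also $a<0.4308$ and $\tau c/(1-c)<0.2777$. Hence $\beta:=\int_0^T\rho<0.9988$.

Suppose that an item with $\Delta(e\mid\varnothing)\le L$ is selected at time $s$. Then $\lambda_s<L$, so $L>0$ and $(1+\varepsilon)^{|A_s|}<k^2\exp(\varepsilon\beta k)$. Since $Q$ is good, there are at most $\varepsilon k$ other items. The number of selections is therefore at most
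$$\frac{\varepsilon\beta k+2\ln k}{\ln(1+\varepsilon)}+1+\varepsilon k=\beta k+O(k^{2/3}),$$
which is below $k$ for large $k$. The condition $|A_s|<k$ thus never affects the test.

The price rises by $\varepsilon\lambda_r$ at a selection at time $r$, and otherwise falls at rate $\varepsilon k\rho\lambda$. Hence the sum of the prices at the selections before time $s$ has expectation
$$\int_0^s\rho P+\frac{\mathbb E\lambda_s-\lambda_0}{\varepsilon}.$$
By (6), $V(s)-\mathbb Ef(\varnothing)$ is the expected sum of the gains of these selections. Each gain is surplus plus price, and $1/(\varepsilon k)=\varepsilon^2$, so
$$V(s)=Y(s)+\varepsilon^2P(s)-\lambda_0/\varepsilon.$$
Every gain is at most $\mathrm{OPT}=1$. Thus $\lambda_0\le k^{-2}\le\varepsilon^2$, which proves the bounds on $V$.

The offer process is a feasible policy, so $V(T)\le1$ and $Y(T)\le2$. Since $\rho\ge3/4$, we get $\int_0^TP=O(1)$.

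The price rises only when it is below some gain, so $\lambda_s\le2$. An item with $U_e>v$ has no offers, and then $\lambda_s=\lambda_s^e$. With $K=|\{e\in X:U_e>v\}|$, it follows that
$$(1-v)\hat P(s)=\mathbb E[K\lambda_s]\le(1-v+\varepsilon)P(s)+2k\exp(-2\varepsilon^2k).$$
The last step is Hoeffding's inequality, conditional on $\Phi$, together with $|X|\le k$. Since $\varepsilon^2k=k^{1/3}$, the bound on $\hat P$ follows. $\square$

**Proof of Lemma 4.** In the first pass, offers occur at rate one independently of the past, so
$$S(s)=\sum_e\mathbb E\big[\mathbf 1_{e\notin A_s}(\Delta(e\mid A_s)-\lambda_s)^+\big].$$
Given $\Phi$, each item lies in $A_s$ with probability at most $1-\exp(-s)$. Lemma 2(b), submodularity and (6) give
$$\exp(-s)W\le\mathbb Ef(X\cup A_s)\le V(s)+\mathbb E\sum_{e\in X\setminus A_s}\Delta(e\mid A_s).$$
Since $|X|\le k$, the last expectation is at most $S(s)+P(s)$. $\square$

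**Proof of Lemma 5.** Put $X_t=\{e\in X:U_e<t\}$. Almost surely,
$$A_{a+t}\cup X_t\subseteq R_t\subseteq\{e:U_e<t\}.$$

*Inequality (1).* Submodularity and (6) give
$$D(\tau)\le\mathbb E\sum_{e\in X_\tau\setminus A_{a+\tau}}\Delta(e\mid A_{a+\tau}).$$
Each item in this sum failed at time $a+U_e$, when the run still agreed with the run without it. Gains only decrease, so its term is at most $\lambda^e_{a+U_e}$. Prices are non-negative, so we may sum this bound over all of $X_\tau$. Integrating over $U_e$ yields (1).

*Inequality (2).* Condition on $U_e=t\in(\tau,v)$. The run before time $a+t$ is then the run without $e$. Write $A,R,\lambda$ for $A^e_{a+t},R^e_t,\lambda^e_{a+t}$, and let
$$\gamma=\Delta(e\mid A)\,\mathbf 1[\Delta(e\mid A)>\lambda]\ge0.$$
Averaged over $\Phi(e)$, this offer changes our utility by $\gamma$. For the shadow there are three cases.

- If $e\in X$, its value changes by $f(e\mid R)\le f(e\mid A)$. The average is at most $\Delta(e\mid A)\le\gamma+\lambda$.
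- If $e\notin X$ and $\Delta(e\mid R)<0$, then $e$ joins, and the average change is $-\Delta(e\mid R)^-$.
- If $e\notin X$ and $\Delta(e\mid R)\ge0$, then $e$ joins only if it is selected. Since $\Delta(e\mid R)\le\Delta(e\mid A)$, the average change is at most $\gamma$.

In all cases the average change is at most
$$\gamma+\mathbf 1_{e\in X}\,\lambda-\mathbf 1_{e\notin X}\,\Delta(e\mid R)^-.$$
The increments of $G(t)$ and $V(a+t)$ are the integrals over $t$ of these expected changes, summed over $e$. This proves absolute continuity and (2).

*Inequality (3).* Lemma 2(a), conditional on $\Phi$, gives $\mathbb Ef(X_t)\ge tW$. Add the items of $R_t\setminus X$ to $X_t$ in order of entry, where an item of $A_{a+\tau}$ enters at its selection time.

When $e$ is added, the current set is contained in $R_t^e$. Indeed, $X_t\subseteq R^e_t$, and the earlier entrants also enter in the run without $e$. By submodularity and (6),
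$$G(t)\ge tW+\sum_e\mathbb E\big[\mathbf 1_{e\in R_t\setminus X}\,\Delta(e\mid R_t^e)\big]\ge tW-\sum_e\mathbb E\big[\mathbf 1_{U_e<t}\,\mathbf 1_{e\notin X}\,\Delta(e\mid R_t^e)^-\big].$$
The label $U_e$ is independent of the other two factors, so the last sum equals $tN(t)$.

*Inequality (4).* Lemma 2(b) gives $\mathbb Ef(X\cup R_t)\ge(1-t)W$. An item of $X\setminus R_t$ has $U_e\ge t$. It has had no offer yet, so $A^e_{a+t}=A_{a+t}\subseteq R_t$. Submodularity, (6) and the independence of $U_e$ give
$$\mathbb Ef(X\cup R_t)\le G(t)+(1-t)\sum_e\mathbb E\big[\mathbf 1_{e\in X}\,\Delta(e\mid A^e_{a+t})\big].$$
For $t>\tau$ we have $S(a+t)=\sum_e\mathbb E\big(\Delta(e\mid A^e_{a+t})-\lambda^e_{a+t}\big)^+$. The sum above is therefore at most $S(a+t)+\hat P(a+t)$. $\square$

**Proof of Theorem 2.** The test enforces the budget. An arrival at time $s$ needs at most $1+|\sigma^s|$ evaluations, whose expectation is at most $2+a<3$.

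For the ratio, we may assume that $\mathrm{OPT}>0$ and that $k$ is large. Fix a good $Q$ and use Lemma 1 to pass to the offer process. Write $\gtrsim$ for an inequality at time $s$ that holds up to an additive $O(\varepsilon)(1+P(s))$. By Lemma 3, such errors total $O(\varepsilon)$ when integrated against bounded weights.

*First pass.* Here $Y'=S+P$. Lemmas 3 and 4 give $Y'+Y\gtrsim\exp(-s)W$. Multiplying by $\exp(s)$, integrating, and using $Y(0)\ge0$, we obtain
$$Y(a)\ge a(1-\tau)W-O(\varepsilon).\tag{7}$$

*Second pass, labels below $\tau$.* Let $I=\int_a^{a+\tau}P$. The definition of $\rho$, inequality (1) and Lemma 3 give
$$(1-c)\,Y(a+\tau)\ge(1-c)\,Y(a)+cI,\qquad D(\tau)\le I+O(\varepsilon).\tag{8}$$

*Second pass, labels above $\tau$.* Put $g(t)=Y(a+t)+D(t)$, so that $g\gtrsim G$ by Lemma 3. Below, $Y'$, $S$, $P$ and $\rho$ are evaluated at $a+t$. Inequalities (2) and (3) imply
$$Y'+P\gtrsim W+g'-\frac gt.$$
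Inequality (4) implies
$$Y'-(\rho-1)P=S+P\gtrsim W-\frac g{1-t}.$$

On $[\tau,v]$ we have $0\le m<1$, because $(1-t)^2+v^2<1$. Differentiating $2t(1-t)m=v^2-t^2$ shows that
$$m'=-\frac mt-\frac{1-m}{1-t}.$$
Add the two inequalities with weights $m$ and $1-m$. The terms in $P$ cancel, since $(1-m)(\rho-1)=m$, and we are left with
$$Y'\gtrsim W+(mg)'.$$
Integrate over $[\tau,v]$, using $m(\tau)=c$ and $m(v)=0$. Then apply (8) and (7):
$$\begin{aligned}Y(T)&\ge(v-\tau)W+(1-c)\,Y(a+\tau)-c\,D(\tau)-O(\varepsilon)\\&\ge(v-\tau)W+(1-c)\,Y(a)-O(\varepsilon)\\&\ge\alpha W-O(\varepsilon).\end{aligned}$$
By Lemma 3, the same bound holds for $V(T)$.

*Averaging over $Q$.* The set $Q$ contains each item independently with probability $\varepsilon$, so Lemma 2(a) gives $\mathbb E_QW\ge1-\varepsilon$. Also $W\le1$ for every $Q$. Indeed, a feasible policy attains $W$ by following $\pi^*$ and drawing private states for the items of $Q$ instead of selecting them.

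If $Q$ is not good, it misses the $\lfloor\varepsilon k\rfloor+1$ items of largest initial gain. This has probability at most $\exp(-k^{1/3})$. Since $f\ge0$,
$$f_{\rm avg}(\pi^{\rm price})\ge\alpha\big(1-\varepsilon-\exp(-k^{1/3})\big)-O(\varepsilon)=\alpha-O(k^{-1/3}).$$
Finally,
$$\alpha=0.219+\frac{0.253739}{0.7}\,\ln\frac{20}{13}=0.37515\ldots\qquad\square$$

**Proof of Corollary 1.** For $k\ge k_0$, draw a random order and run $\pi^{\rm price}$. For $k<k_0$, compute an optimal policy by backward induction over the at most $(n|O|+1)^{k_0}$ partial realizations of size at most $k$. $\square$

**Proof of Corollary 2.** A deterministic non-negative submodular objective is factorial. Each gain evaluated by $\pi^{\rm price}$ is a difference of two values on sets of items that have arrived. Apply Theorem 2. $\square$
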